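\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\proc}[1]{\mathsf{#1}}

\title{Approximate Maximum Matching in Logarithmic Space\\
via Multi-level Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximum matching cannot be computed in logarithmic space unless
$\mathsf L=\mathsf{NL}$. Logspace approximation schemes are known for planar
graphs, bounded-degree graphs and some other sparse classes. For general
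graphs, as far as we know, not even a constant factor had been achieved.

We give a \emph{deterministic} algorithm that, for every fixed $\eps>0$,
outputs a $(1-\eps)$-approximate maximum weight matching of an
\emph{arbitrary} graph using $O(\log n)$ bits of work space. In the same space
we approximate vertex cover within $2+\eps$, bipartite vertex cover within
$1+\eps$, and hitting set and set packing with sets of size at most $r$ within
$r+\eps$.

As in work of Bakshi, Indyk, Kacham, Silwal and Zhou, a kernel graph
that is too large to write down can be sampled and traversed through a
multi-level structure of density estimates. We do this for $O(\log n)$ kernel
graphs, each defined by the densities of the earlier ones. The levels are
arranged so that consulting a density from $j$ rounds ago takes $O(j)$ bits of
memory and no fresh randomness.
\end{abstract}

\section{Introduction}

A logspace algorithm has a read-only input of length $n$, a write-only output,
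and $O(\log n)$ bits of work space. It can remember only a constant number of
vertices of its input graph. This rules out even the greedy matching algorithm,
which has to know which vertices it has already used.

Exact matching is unlikely to be possible in this model, since deciding whether
a bipartite graph has a perfect matching is $\mathsf{NL}$-hard~\cite{CSV84}.
The natural goal is therefore an approximation scheme, as studied by
Tantau~\cite{Tan07}.

\begin{definition}[Logspace Approximation Scheme]
A maximization problem has a logspace approximation scheme if, for every fixed
$\eps>0$, a deterministic logspace algorithm outputs a feasible solution of
value at least $(1-\eps)\OPT$.
\end{definition}

Datta, Kulkarni and Mukherjee~\cite{DKM16} gave such a scheme for maximum
matching in bounded-degree graphs, planar graphs and related sparse classes,
leaving the case of general graphs open. For the dual problem of vertex cover,
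Biswas, Raman and Saurabh~\cite{BRS21} obtained the ratio $O(n^\delta)$ in
logarithmic space, for every fixed $\delta>0$.

The obstacle is adaptivity. Parallel algorithms reach a constant factor by
reweighting the edges for $O(\log n)$ rounds. Each round is a logspace
computation, but composing the rounds costs $O(\log^2 n)$ bits. We show how to
pay only $O(1)$ bits per round.

Our approach has a parallel in work on kernel matrices. Bakshi, Indyk, Kacham, Silwal
and Zhou~\cite{BIKSZ23} run graph algorithms on a dense kernel graph without
constructing it. They obtain weighted degrees from kernel density estimates.
They sample a neighbor by descending through several levels of such estimates,
keeping the product of the errors under control, and they correct the
distribution by rejection sampling. Their purpose is to save time. The weights
produced by a reweighting algorithm also form a kernel graph, and we sample it
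through density estimates to save space.

\subsection{Our Results}

All our algorithms are deterministic. The parameters $\eps$ and $r$ are fixed,
and constants in $O(\cdot)$ may depend on them. Table~\ref{tab:summary} gives a
summary.

\begin{table}[h]
\centering\small
\caption{Approximation ratios in $O(\log n)$ bits. The last column lists the
best earlier logspace results known to us.}\label{tab:summary}
\begin{tabular}{l|c|l}
Problem & This paper & Prior work\\\hline
Maximum weight matching (Thm.~\ref{thm:matching}) & $1-\eps$ &
 $1-\eps$, unweighted sparse classes \cite{DKM16}\\
Vertex cover (Thm.~\ref{thm:cover}) & $2+\eps$ & $O(n^\delta)$ \cite{BRS21}\\
Bipartite vertex cover (Thm.~\ref{thm:bip}) & $1+\eps$ &
 $O(n^\delta)$ \cite{BRS21}\\
$r$-Hitting set (Thm.~\ref{thm:cover}) & $r+\eps$ & $O(n^\delta)$ \cite{BRS21}\\
$r$-Set packing (Thm.~\ref{thm:cover}) & $1/(r+\eps)$ & --
\end{tabular}
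\end{table}

Our main result settles the general case of matching, with arbitrary weights.

\begin{theorem}[See Theorem~\ref{thm:matching}]
Maximum weight matching in general graphs, with nonnegative integer weights
written in binary, has a logspace approximation scheme.
\end{theorem}

It rests on a result for hypergraphs of rank $r$, meaning that every edge has
at most $r$ vertices. A \emph{matching} is a set of pairwise disjoint edges. A
\emph{cover} is a set of vertices that meets every edge.

\begin{theorem}[See Theorem~\ref{thm:cover}]
Given a hypergraph of rank $r$, one can compute in logspace a matching $M$ and
a cover $X$ with $|X|\le(r+\eps)|M|$.
\end{theorem}

Every cover is at least as large as every matching, so both outputs are within
a factor $r+\eps$ of optimal. As with all logspace algorithms, the running time
is polynomial. The exponent is large and we have not tried to reduce it.

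\section{Technical Overview}

\paragraph{A sequence of kernel graphs.}
In round $t$ each vertex $v$ has a potential $z_t(v)$, and an edge $e$ has weight
\[
 x_t(e)=2^{t-m}\prod_{v\in e}2^{-z_t(v)},\qquad m=O(\log n).
\]
This is an exponential kernel in the potentials, restricted to the input edges.
The \emph{density} of $v$ is its weighted degree. Weights double in each round,
and dense vertices respond by raising their potentials. After $O(\log n)$
rounds, the vertices of large potential form a cover. The weights of one of the
rounds can be rounded to a matching of comparable size.

\paragraph{Multi-level rejection sampling.}
To test whether $v$ is dense, we sample edges at rate $x_t(e)$ and look at the
degree of $v$ in the sample. We start from many copies of each edge and thin
them in levels $j=\dots,8,4,2,1$. Level $j$ accounts for the increases in
potential made between $j$ and $2j-1$ rounds ago.

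A weight changes by only a constant factor per round. So a vertex of bounded
density has about $2^{O(j)}$ copies left when level $j$ begins, and each of
them can be named by its rank, using $O(j)$ bits. To consult a neighbor, we
overwrite the name of the current vertex and keep only the rank that leads
back. A recursive call that goes $j$ rounds into the past thus adds $O(j)$ bits
to the stack. These costs telescope to $O(\log n)$.

\paragraph{One seed for all rounds.}
Sampling needs a seed of $\Theta(\log n)$ bits, and we cannot store one per
round. We therefore \emph{define} the increase in potential through the average
outcome of the test over all seeds. The potentials then do not depend on any
seed. Level $j$ approximates these averages using the seeds that are $O(j)$
steps from the current seed in an expander. This again costs $O(j)$ bits. It
fails with probability $2^{-cj}$, where $c$ is a constant of our choice.

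The failures may be correlated with the sample in an arbitrary way. However,
the sample at level $j$ has degree $2^{O(j)}$, so a failure affects only
$2^{O(j)}$ vertices. Taking $c$ large makes the total damage small.

\paragraph{Keeping the densities bounded.}
A few vertices might get wrong answers in every round, so that their densities
keep growing. To prevent this, the test examines the degree at every level. A
density of $2^{\Theta(j)}$ is already visible at level $j$, where failures are
exponentially rare in $j$. This lets us bound the sum of the squared densities,
which is all that the rounding needs.

\paragraph{From a constant factor to $1-\eps$.}
The argument works for hypergraphs of any fixed rank. We apply it a constant
number of times to the hypergraph of short augmenting paths and cycles.

\section{Further Related Works}

\begin{remark}
The closest algorithm we know is due to Kapralov, Mitrovi\'c, Norouzi-Fard and
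Tardos~\cite{KMNT20}. They simulate a weight-raising process by recursive
sampling, and estimate the matching size within a constant factor from random
edge samples in $O(\log^2 n)$ bits. Ghaffari and Uitto~\cite{GU19} simulate
blocks of rounds of a distributed algorithm on sparse samples. Local
computation algorithms obtain a $(1-\eps)$-approximation with a number of
probes polynomial in the maximum degree and $\log n$~\cite{LRY17}. For
bipartite graphs the optimal exponent is now known to be
$\Theta(1/\eps)$~\cite{BRR23,CR26}. These results bound samples, rounds or
probes, and they do not provide a logspace algorithm.
\end{remark}

\begin{remark}
Like \cite{BIKSZ23} we use levels of density estimates, but none of its theorems.
There the levels are nested parts of a data set. Here they are ranges of past
rounds, and the sampled edges supply the next density estimate. Moving in place
while keeping only a return label is the rotation map technique of Reingold,
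Vadhan and Wigderson~\cite{RVW02}. Reingold~\cite{Rei08} and Rozenman and
Vadhan~\cite{RV05} combine it with expanders to pay $O(1)$ bits per level of
recursion for undirected connectivity. Averaging more samples of the cheaper,
earlier iterates is familiar from multilevel Monte Carlo methods~\cite{Gil15}.
\end{remark}

\begin{remark}
The new part of this paper is Section~\ref{sec:blocks} together with
Theorem~\ref{thm:core}. The later reductions adapt known ones. Rounding with
pairwise independence goes back to Luby~\cite{Lub86}, and separated weight
classes appear in~\cite{GP13}. Short weighted augmentations are
from~\cite{PS04,HV06}, and treating augmenting paths as hyperedges is used
in~\cite{FGK17}. The approximate form of K\H{o}nig's theorem follows Faour and
Kuhn~\cite{FK20}. We include proofs of all of them.
\end{remark}

\subsection{Preliminaries}

Logspace functions are closed under a constant number of compositions.
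Iterated addition and comparison of binary integers are in logspace. We also
use two standard constructions.

\begin{fact}[Pairwise independence]\label{fact:hash}
Let $\cH$ be the set of maps $u\mapsto\alpha u+\beta$ on the field with $2^b$
elements. For uniform $h\in\cH$, the values $h(u)$ are uniform and pairwise
independent. They are computable in space $O(b)$.
\end{fact}

\begin{fact}[Margulis--Gabber--Galil expanders; see
{\cite[Section 8]{HLW06}}]\label{fact:exp}
For every $N$ there is an $8$-regular undirected multigraph on
$\mathbb Z_N\times\mathbb Z_N$, with neighbors computable in space $O(\log N)$,
whose random walk operator $P$ satisfies
$\|Pf-\E f\|_2\le0.9\,\|f-\E f\|_2$ for every real function $f$.
\end{fact}

Taking $N=2^b$, we regard $\cH$ as the vertex set of this expander. Its
elements are called \emph{seeds}.

\paragraph{Parameters.}
Let $G=(V,E)$ be a hypergraph of rank $r\ge2$ with at least one edge. Edges are
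nonempty and may be repeated. Set
\[
 B=2^{4r+10},\qquad \eta=2^{-18}B^{-4},
\]
and let $\Gamma$ be the least power of two with $\Gamma\ge1040\,rB$. Fix an
integer $C$, depending only on $r$, such that
\begin{equation}\label{eq:C}
 (rB^{6j})^2\cdot64r^2j^5\cdot0.9^{2Cj}\le\eta^j
 \qquad\text{for all integers }j\ge1.
\end{equation}
Let $m$ be the least integer with $2^m\ge\max(|V|,|E|,\Gamma^2)$. There are
$T=4m$ \emph{rounds}, numbered $0,\dots,T-1$. Let $J$ be the least power of two
with $J\ge T$. The \emph{levels} are the powers of two $1,2,4,\dots,J$. In
Section~\ref{sec:blocks}, the letters $i$ and $j$ always denote levels. Note
that $m,T,J=O(\log n)$.

\section{Algorithmic Building Blocks}\label{sec:blocks}

\subsection{The Multi-level Density Test}

In round $t$, every edge $e$ has $2^t$ \emph{copies}, each with the same
vertices as $e$. We name the copies by distinct field elements. A seed $h$
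gives each copy the following data, read from disjoint bits of its hash value:
\begin{itemize}
\item a mark \emph{present}, which it receives with probability $2^{-m}$;
\item for each level $j$, a \emph{threshold} $\rho_j$, uniform among the
multiples of $2^{-(4r+2)j}$ in $(0,1]$.
\end{itemize}
The levels sum to less than $2J$, so $b=O(\log n)$ suffices in
Fact~\ref{fact:hash}. We use the same family $\cH$ in all rounds.

Algorithm~\ref{alg:test} defines a bit $R_t(v,h)$ by induction on $t$. We set
$R_s=0$ for $s<0$. In round $t$, level $j$ is responsible for the $j$ earlier
rounds
\[
 I_j=\{s:\ j\le t-s<2j\}.
\]
These sets are disjoint, and together they contain $0,\dots,t-1$.

\begin{mdframed}
\begin{algorithm}[Multi-level Density Test]\label{alg:test}\mbox{}
\begin{description}
\item[Input:] A round $t$, a vertex $v$ and a seed $h$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Let $H_{2J}$ be the hypergraph of all present copies.
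\item For $j=J,J/2,\dots,1$:
\begin{enumerate}
\item For $s\in I_j$ and $u\in V$, let $\hat a_s(u)$ be the average of
$R_s(u,h')$ over the endpoints $h'$ of all $8^{Cj}$ expander walks of length
$Cj$ from $h$.
\item Let $\hat Z_j(e)=4\sum_{s\in I_j}\sum_{u\in e}\hat a_s(u)$. Let
$\hat q_j(e)$ approximate $2^{-\hat Z_j(e)}$ within a factor $2^{1/(2j)}$.
\item (Rejection.) Let $H'_j$ consist of the copies in $H_{2j}$ with
$\rho_j\le\hat q_j(e)$, where $e$ is the underlying edge.
\item (Capping.) Obtain $H_j$ from $H'_j$ by deleting every copy that contains
a vertex whose degree in $H'_j$ exceeds $B^{3j}$.
\end{enumerate}
\end{enumerate}
\item[Output:] $R_t(v,h)=1$ if $v$ has degree at least $B^j$ in $H'_j$ for some
level $j$, and $R_t(v,h)=0$ otherwise.
\end{description}
\end{algorithm}
\end{mdframed}

In step 2(b), $\hat q_j(e)$ is computed from $j$ and $\hat Z_j(e)$ by a fixed
logspace rule, such as a truncated Taylor series for the fractional part of the
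exponent.

For every seed and every level $j$,
\begin{equation}\label{eq:deg}
 H_{2j}\text{ has maximum degree at most }B^{6j}.
\end{equation}
For $j<J$ this is enforced by capping. For $j=J$ it holds because there are at
most $2^{m+T}$ copies.

\subsection{Neighbor Access in Small Space}

The hypergraphs in Algorithm~\ref{alg:test} are never written down. We access
each one through a procedure that moves to a neighbor.

\begin{theorem}\label{thm:space}
The bit $R_t(v,h)$ is computable in $O(\log n)$ bits of space.
\end{theorem}

\begin{proof}
Besides the original arguments, the memory has three parts. The \emph{cursor}
holds one vertex. The \emph{scratch area} has $O(\log n)$ bits and is used only
by computations that make no recursive calls, so all procedures can share it.
The \emph{stack} holds the local variables of the active procedures, in
self-delimiting form.

The current round and seed are not stored in the stack frames. A recursive call
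from $(t,h)$ to $(s,h')$ records only the difference $t-s$ and the edge labels
of the walk from $h$ to $h'$. Whenever the current round or seed is needed, we
recompute it in the scratch area from the original arguments and these records.

At each vertex, number the incident copies of $H_j$ by $1,2,\dots$ in order of
their names. We call these numbers \emph{ports}. Order the vertices of each
edge cyclically. For $j\in\{1,2,4,\dots,2J\}$ we construct a procedure
$\proc{Step}_j(p)$, where $p\le B^{3j}$, with the following behavior. If the
vertex in the cursor has no port $p$ in $H_j$, the procedure reports this.
Otherwise it moves the cursor to the next vertex of the copy at port $p$. It
returns the port of that copy at the new vertex, the size of the copy, and its
thresholds $\rho_i$ for $i<j$.

The argument and the answer have $O(j)$ bits. By calling $\proc{Step}_j$ once
for each vertex of a copy, we can \emph{tour} the copy. This visits all its
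vertices and leaves the cursor where it started.

The procedure $\proc{Step}_{2J}$ enumerates all copies in the scratch area. For
a level $j$, we build $\proc{Step}_j$ from $\proc{Step}_{2j}$ using three
helpers, each of which restores the cursor.
\begin{itemize}
\item $\proc{Accept}_j(p)$ decides whether the copy at port $p$ of $H_{2j}$ is
in $H'_j$. It tours the copy. At each vertex it loops over $s\in I_j$ and over
all walks of length $Cj$, evaluates $R_s$ recursively at the cursor, and adds
the result to a counter. The final count determines $\hat q_j$, which it
compares with $\rho_j$.
\item $\proc{Degree}_j$ counts the ports $p\le B^{6j}$ that are accepted. By
\eqref{eq:deg}, this is the degree in $H'_j$.
\item $\proc{Keep}_j(p)$ decides whether the copy at port $p$ of $H_{2j}$ is in
$H_j$. It calls $\proc{Accept}_j(p)$, and then tours the copy, calling
$\proc{Degree}_j$ at each vertex.
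\end{itemize}
Now $\proc{Step}_j(p)$ scans the ports of $H_{2j}$ for the $p$-th one that is
kept. It moves along that port with $\proc{Step}_{2j}$, and counts the kept
ports at the new vertex up to the port of arrival. Finally, $R_t$ is evaluated
by calling $\proc{Degree}_j$ for each level $j$. During that call it stores
only $j$. This evaluation also restores the cursor. Calls with $s<0$ return $0$
at once.

It remains to bound the stack. Each procedure of level $j$ has $O(j)$ bits of
local variables. Within one evaluation of $R_t$, at most four procedures of
each level are active at a time. Suppose this evaluation makes a recursive call
to $R_s$ from $\proc{Accept}_j$. At that moment all its active procedures have
level at most $j$. Since $s\in I_j$, together they occupy
\[
 O(1+2+4+\dots+j)=O(j)=O(t-s)
\]
bits. Along a chain of nested evaluations, these bounds telescope to $O(T+J)$.
The innermost evaluation uses $O(J)$ further bits. The total is $O(\log n)$.
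\end{proof}

\subsection{Sampling from the Kernel Hypergraphs}

\begin{definition}[Kernel Hypergraphs]
Let $a_t(v)=\Pr_h[R_t(v,h)=1]$ for uniform $h\in\cH$. For $0\le t\le T$, define
the potentials, weights and densities
\[
 z_t(v)=4\sum_{s<t}a_s(v),\qquad
 x_t(e)=2^{\,t-m-\sum_{v\in e}z_t(v)},\qquad
 d_t(v)=\sum_{e\ni v}x_t(e).
\]
Write $|x_t|=\sum_e x_t(e)$, and set
\[
 W=\max_{0\le t<T}|x_t|,\qquad A=\max_{0\le t<T}\sum_v a_t(v).
\]
\end{definition}

None of these quantities depends on a seed. Since $|\cH|=n^{O(1)}$,
Theorem~\ref{thm:space} lets us compute the rational numbers $a_t(v)$, $z_t(v)$
and $\log_2x_t(e)$ exactly in logspace.

For the rest of this section, fix a round $t$. All probabilities are over a
uniform seed $h$. The ideal acceptance probability at level $j$ is
\[
 q_j(e)=2^{-4\sum_{s\in I_j}\sum_{u\in e}a_s(u)}\in[2^{-4rj},1],
 \qquad\text{so that}\qquad x_t(e)=2^{t-m}\prod_jq_j(e).
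\]
We compare Algorithm~\ref{alg:test} with two ideal samples. A copy of $e$ is
\emph{sure} if it is present and $\rho_i\le2^{-1/i}q_i(e)$ for all levels $i$.
It is \emph{$j$-possible} if it is present and $\rho_i\le2^{1/i}q_i(e)$ for all
levels $i\ge j$. Both properties depend only on the hash value of the copy.
They are therefore pairwise independent across copies.

\begin{lemma}\label{lem:ideal}
The expected number of sure copies of $e$ is at least $x_t(e)/16$. The expected
number of $j$-possible copies of $e$ is at most $4\cdot2^{4rj}x_t(e)$.
\end{lemma}

\begin{proof}
The spacing of the values of $\rho_i$ is $2^{-(4r+2)i}\le q_i(e)/(4i)$. Also
$2^{-1/i}-2^{-2/i}\ge1/(4i)$. Hence
\[
 \Pr\big[\rho_i\le2^{-1/i}q_i(e)\big]\ge2^{-2/i}q_i(e).
\]
The first claim follows by multiplying over the levels, since $\sum_i1/i\le2$.
In the same way, the expected number of $j$-possible copies is at most
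$4\cdot2^{t-m}\prod_{i\ge j}q_i(e)$. The second claim follows because
$\prod_{i<j}q_i(e)\ge2^{-4rj}$.
\end{proof}

A vertex $u$ is \emph{$j$-bad} if $|\hat a_s(u)-a_s(u)|>1/(8rj^2)$ for some
$s\in I_j$. If $e$ has no $j$-bad vertex, then $\hat Z_j(e)$ is within $1/(2j)$
of $-\log_2q_j(e)$, and so
\begin{equation}\label{eq:accurate}
 2^{-1/j}q_j(e)\le\hat q_j(e)\le2^{1/j}q_j(e).
\end{equation}
Two vertices are adjacent in a hypergraph if they share a copy. A vertex is
\emph{$j$-spoiled} if it is within distance two of a $j$-bad vertex in
$H_{2j}$. It is \emph{$j$-clean} if it is not $i$-spoiled for any level
$i\ge j$.

\begin{lemma}\label{lem:spoiled}
For every level $j$, we have
$\sum_v\Pr[v\text{ is not $j$-clean}]\le2\eta^jA$.
\end{lemma}

\begin{proof}
Let $s\in I_i$. As a function of $h$, the estimate $\hat a_s(u)$ equals
$P^{Ci}R_s(u,\cdot)$. The Boolean function $R_s(u,\cdot)$ has mean $a_s(u)$ and
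variance at most $a_s(u)$. Fact~\ref{fact:exp} gives
\[
 \E\big(\hat a_s(u)-a_s(u)\big)^2\le0.9^{2Ci}a_s(u).
\]
Apply Chebyshev's inequality and sum over $u$ and $s\in I_i$. The expected
number of $i$-bad vertices is at most $64r^2i^5\,0.9^{2Ci}A$.

By \eqref{eq:deg}, for every seed, each $i$-bad vertex spoils at most
$(rB^{6i})^2$ vertices. By \eqref{eq:C}, the expected number of $i$-spoiled
vertices is thus at most $\eta^iA$. Now sum over $i\ge j$.
\end{proof}

Call a copy \emph{$j$-crowded} if, for some level $i>j$, one of its vertices
lies in more than $B^{3i}$ copies that are $i$-possible.

\begin{lemma}\label{lem:sandwich}
Suppose that $v$ is $j$-clean. Then:
\begin{enumerate}
\item[(a)] every copy in $H'_j$ that contains $v$ is $j$-possible;
\item[(b)] every sure copy that contains $v$ and is not $j$-crowded belongs to
$H'_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), such a copy belongs to $H_{2i}$ for every $i\ge j$. Since $v$ is not
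$i$-spoiled, the copy has no $i$-bad vertex. It passed the rejection step at
level $i$, so \eqref{eq:accurate} gives $\rho_i\le2^{1/i}q_i(e)$.

For (b), let $c$ be a sure copy that contains $v$ and is missing from $H'_j$.
Let $i\ge j$ be the level at which it was removed. Then $c\in H_{2i}$, so $c$
has no $i$-bad vertex. By \eqref{eq:accurate}, it passed the rejection step.
Thus $i>j$ and $c$ was removed by capping: some $u\in c$ has degree more than
$B^{3i}$ in $H'_i$.

Let $c'$ be any copy in $H'_i$ that contains $u$. For each level $i'\ge i$, both
$c$ and $c'$ belong to $H_{2i'}$. The vertices of $c'$ are therefore within
distance two of $v$ in $H_{2i'}$, and none of them is $i'$-bad. As in (a), $c'$
is $i$-possible. Hence $c$ is $j$-crowded.
\end{proof}

\subsection{Accuracy of the Density Test}

We first show that the test does not fire too often.

\begin{lemma}\label{lem:upper}
$A\le2rW$.
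\end{lemma}

\begin{proof}
Suppose $v$ is $1$-clean and $R_t(v,h)=1$. By Lemma~\ref{lem:sandwich}(a), for
some $j$ the vertex $v$ lies in at least $B^j$ copies that are $j$-possible. By
Lemma~\ref{lem:ideal} and Markov's inequality, this has probability at most
\[
 \sum_j4\cdot2^{4rj}B^{-j}d_t(v)\le d_t(v).
\]
Summing over $v$ and using Lemma~\ref{lem:spoiled}, we get
$\sum_va_t(v)\le r|x_t|+2\eta A\le rW+A/2$. This holds for every round $t$.
\end{proof}

Next we show that the test detects almost all large densities. A vertex $v$ is
\emph{heavy} if $d_t(v)\ge128B$. An edge $e\ni v$ is \emph{moderate for $v$} if
$d_t(u)\le32r\,d_t(v)$ for all $u\in e$. The vertex $v$ is \emph{balanced} if
the edges that are moderate for $v$ carry at least half of $d_t(v)$.

\begin{lemma}\label{lem:lower}
Let $F$ be the set of heavy, balanced vertices with $a_t(v)<1/2$. Then
$\sum_{v\in F}d_t(v)^2\le A$.
\end{lemma}

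\begin{proof}
Let $v$ be heavy and balanced, and write $d=d_t(v)$. Since $d\le2^T\le B^J$,
there is a level $j=j(v)$ with
\[
 128B^j\le d<128B^{2j}.
\]
Consider the sure copies of the edges that are moderate for $v$. Let $\mu$ be
their expected number. Lemma~\ref{lem:ideal} gives $\mu\ge d/32\ge4B^j$. By
pairwise independence and Chebyshev's inequality, there are fewer than $\mu/2$
of them with probability at most $4/\mu\le1/8$.

Fix a copy $c$ of a moderate edge and condition on its hash value. Let $u\in c$
and let $i>j$, so that $i\ge2j$. By pairwise independence and
Lemma~\ref{lem:ideal}, the expected number of other $i$-possible copies at $u$
is at most
\[
 4\cdot2^{4ri}\cdot32r\cdot128B^{2j}\le2^{14}rB^{2i}.
\]
By Markov's inequality and a union bound over $u$ and $i$, the conditional
probability that $c$ is $j$-crowded is at most
\[
 r\sum_{i\ge2}2^{14}rB^{-i}\le2^{15}r^2B^{-2}\le1/32.
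\]
So the expected number of our sure copies that are $j$-crowded is at most
$\mu/32$. There are $\mu/4$ or more of them with probability at most $1/8$.

Thus, with probability at least $3/4$, the vertex $v$ lies in at least
$\mu/4\ge B^j$ sure copies that are not $j$-crowded. If $v$ is also $j$-clean,
then $R_t(v,h)=1$ by Lemma~\ref{lem:sandwich}(b). A union bound gives
\[
 a_t(v)\ge3/4-\Pr[v\text{ is not $j$-clean}].
\]
Hence each $v\in F$ fails to be $j(v)$-clean with probability more than $1/4$.
By Lemma~\ref{lem:spoiled}, at most $8\eta^jA$ vertices of $F$ have $j(v)=j$.
Therefore
\[
 \sum_{v\in F}d_t(v)^2\le\sum_j8\eta^jA\cdot2^{14}B^{4j}
 =2^{17}A\sum_j2^{-18j}\le A.\qedhere
\]
\end{proof}

We can now bound the densities in all rounds. Let $\Phi_t=\sum_vd_t(v)^2$.

\begin{theorem}\label{thm:moment}
$\Phi_t\le\Gamma W$ for all $0\le t\le T$.
\end{theorem}

\begin{proof}
Since $d_0(v)\le1$, we have $\Phi_0\le r|x_0|\le\Gamma W$.

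Now let $t<T$. Potentials never decrease, so
$d_{t+1}(v)\le2^{1-4a_t(v)}d_t(v)$. This is at most $d_t(v)/2$ when
$a_t(v)\ge1/2$, and it is always at most $2d_t(v)$. Hence
\begin{equation}\label{eq:phi}
 \Phi_{t+1}\le\frac{\Phi_t}4+4\sum_{v:\,a_t(v)<1/2}d_t(v)^2.
\end{equation}
Each vertex in the last sum is in $F$, is not heavy, or is not balanced. The
vertices in $F$ contribute at most $A\le2rW$, by Lemmas~\ref{lem:upper}
and~\ref{lem:lower}. The vertices that are not heavy contribute at most
$128B\sum_vd_t(v)\le128rBW$. If $v$ is not balanced, then
\[
 d_t(v)^2\le2\sum_{\substack{e\ni v\\ \text{not moderate for }v}}x_t(e)\,d_t(v)
 \le\frac1{16r}\sum_{e\ni v}x_t(e)\sum_{u\in e}d_t(u).
\]
Each edge has at most $r$ vertices, and
$\sum_ex_t(e)\sum_{u\in e}d_t(u)=\Phi_t$. So the vertices that are not balanced
contribute at most $\Phi_t/16$.

Substituting into \eqref{eq:phi} gives
$\Phi_{t+1}\le\Phi_t/2+520\,rBW\le\Phi_t/2+\Gamma W/2$. The theorem follows by
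induction.
\end{proof}

\section{Hypergraph Applications}

\subsection{A Constant-Factor Matching and Cover}

\begin{mdframed}
\begin{algorithm}[Matching and Cover]\label{alg:core}\mbox{}
\begin{description}
\item[Input:] A hypergraph $G=(V,E)$ of rank $r$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Let $X=\{v:z_T(v)\ge T/(2r)\}$.
\item For each round $t$ and edge $e$, let
$p_t(e)=2^{\lfloor\log_2x_t(e)\rfloor}/(4\Gamma)$ if this is at most $1$, and
let $p_t(e)=0$ otherwise.
\item For each round $t$ and each function $g$ in a pairwise independent
family, use $g$ to select each edge $e$ with probability $p_t(e)$. Let
$M_{t,g}$ consist of the selected edges that meet no other selected edge.
\end{enumerate}
\item[Output:] $X$ and a largest matching $M$ among the $M_{t,g}$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{theorem}\label{thm:core}
Algorithm~\ref{alg:core} runs in logspace. It outputs a matching $M$ and a
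cover $X$ with $|X|\le C_r|M|$, where $C_r=512r^2\Gamma$.
\end{theorem}

\begin{proof}
Each nonzero $p_t(e)$ is a power of two with exponent $O(\log n)$ in absolute
value. So Fact~\ref{fact:hash} supplies a family of polynomial size for step~3.
The numbers $z_T(v)$ and $p_t(e)$ are computable in logspace by
Theorem~\ref{thm:space}. The rest of the algorithm is a constant number of
nested loops of polynomial length.

We show that $X$ is a cover. Fix a round $t$ with $|x_t|=W$. By Cauchy--Schwarz
and Theorem~\ref{thm:moment},
\[
 W^2\le\Big(\sum_vd_t(v)\Big)^2\le|V|\,\Phi_t\le2^m\Gamma W.
\]
Thus $W\le2^m\Gamma$. Every edge then satisfies
$x_T(e)^2\le\Phi_T\le2^m\Gamma^2\le2^{2m}$. By the definition of $x_T$, this
means that $\sum_{v\in e}z_T(v)\ge T-2m=T/2$. Hence $e$ meets $X$.

Since $\sum_vz_T(v)\le4TA$, Lemma~\ref{lem:upper} gives
\[
 |X|\le8rA\le16r^2W.
\]

It remains to find a large matching in the same round $t$. Edges with
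$p_t(e)=0$ have $x_t(e)>4\Gamma$. As $\sum_ex_t(e)^2\le\Phi_t$, their total
weight is at most $\Phi_t/(4\Gamma)\le W/4$. Every other edge has
$p_t(e)\ge x_t(e)/(8\Gamma)$. So the expected number of selected edges is at
least $3W/(32\Gamma)$.

By pairwise independence, the expected number of ordered pairs of distinct
selected edges that intersect is at most
$\Phi_t/(4\Gamma)^2\le2W/(32\Gamma)$. Therefore some $g$ has
$|M_{t,g}|\ge W/(32\Gamma)$, and $|X|\le512r^2\Gamma|M|$.
\end{proof}

On a hypergraph with no edges, we let the algorithm output two empty sets.

\subsection{Hitting Set and Set Packing}

\begin{theorem}\label{thm:cover}
For fixed $r\ge2$ and $\eps>0$, there is a logspace algorithm that, given a
hypergraph of rank $r$, outputs a matching $M$ and a cover $X$ with
$|X|\le(r+\eps)|M|$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil C_r/\eps\rceil$. For $k=1,\dots,\ell$, apply
Theorem~\ref{thm:core} to the edges that are disjoint from all edges of
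$M_1\cup\dots\cup M_{k-1}$. Call the result $(M_k,X_k)$. This is a constant
number of compositions.

The union $M=M_1\cup\dots\cup M_\ell$ is a matching. Choose $k$ with
$|M_k|\le|M|/\ell$. Every edge meets either $X_k$ or an edge of $M$. So $X_k$
together with the vertices of $M$ is a cover. Its size is at most
$C_r|M|/\ell+r|M|\le(r+\eps)|M|$.
\end{proof}

\subsection{Weighted Set Packing}

\begin{theorem}\label{thm:weighted}
For fixed $r\ge2$ there are a constant $C'_r$ and a logspace algorithm that,
given a hypergraph of rank $r$ with positive integer edge weights $w$ in
binary, outputs a matching of weight at least $\OPT/C'_r$.
\end{theorem}

\begin{proof}
Let class $k$ consist of the edges with weight in $[2^k,2^{k+1})$. There are at
most $n$ classes. Apply Theorem~\ref{thm:core} to each class separately,
obtaining matchings $M_k$. An optimal matching has at most $C_r|M_k|$ edges in
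class $k$. Hence $\sum_kw(M_k)\ge\OPT/(2C_r)$.

Let $\ell=\lceil\log_2r\rceil+3$. For each residue modulo $\ell$, form the union
of the $M_k$ with $k$ in that residue class. Let $U$ be the heaviest of these
unions, so that $w(U)\ge\OPT/(2\ell C_r)$. Simultaneously delete every edge of
$U$ that meets an edge of $U$ from a higher class. What remains is a matching.

An edge $e\in U$ meets at most $r$ edges of $U$ in each lower class. The weight
deleted because of $e$ is therefore at most
\[
 2r\,w(e)\sum_{k\ge1}2^{-k\ell}\le w(e)/2.
\]
So at least half of $w(U)$ remains, and we can take $C'_r=4\ell C_r$.
\end{proof}

\section{Graph Applications}

\subsection{Maximum Weight Matching}

Let $M$ be a matching in a weighted graph. An \emph{augmentation} is an
$M$-alternating path or cycle $P$ such that the symmetric difference
$M\triangle P$ is a matching. Its \emph{gain} is $w(M\triangle P)-w(M)$.
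Vertex-disjoint augmentations can be applied together, and their gains add.

\begin{lemma}\label{lem:aug}
For every matching $M$ and integer $k\ge1$, there are vertex-disjoint
augmentations, each with positive gain and at most $6k$ vertices, whose total
gain is at least $(1-1/k)\OPT-w(M)$.
\end{lemma}

\begin{proof}
Let $M^*$ be an optimal matching. Along each path or cycle of $M\triangle M^*$,
divide the edges of $M^*$ into consecutive groups of $k$, with fewer than $k$
left over. Delete the lightest edge of each full group from $M^*$. The
resulting matching $M'$ has weight at least $(1-1/k)\OPT$.

Each component of $M\triangle M'$ is an augmentation. It has at most $3(k-1)$
edges of $M'$, and hence at most $6k$ vertices. The gains of the components sum
to $w(M')-w(M)$. Keep those with positive gain.
\end{proof}

\begin{mdframed}
\begin{algorithm}[Approximate Maximum Weight Matching]\label{alg:mwm}\mbox{}
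\begin{description}
\item[Input:] A graph with nonnegative integer edge weights, and $\eps\in(0,1)$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Let $k=\lceil2/\eps\rceil$, $r=6k$ and $M=\emptyset$.
\item Repeat $\lceil C'_r\ln(2/\eps)\rceil$ times:
\begin{enumerate}
\item Form a hypergraph with one edge for each augmentation of $M$ that has
positive gain and at most $r$ vertices. The edge is the vertex set of the
augmentation, and its weight is the gain.
\item Compute a matching of this hypergraph by Theorem~\ref{thm:weighted}, and
apply the corresponding augmentations to $M$.
\end{enumerate}
\end{enumerate}
\item[Output:] $M$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{theorem}\label{thm:matching}
For every fixed $\eps\in(0,1)$, Algorithm~\ref{alg:mwm} can be implemented
deterministically in $O(\log n)$ bits. On every graph it outputs a matching of
weight at least $(1-\eps)\OPT$.
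\end{theorem}

\begin{proof}
The hypergraph in step 2(a) has polynomial size. It can be listed in logspace
by enumerating sequences of at most $r$ vertices. So one iteration is a
logspace function of the graph and $M$. The algorithm composes a constant
number of iterations.

By Lemma~\ref{lem:aug} and Theorem~\ref{thm:weighted}, each iteration
multiplies the gap $(1-1/k)\OPT-w(M)$ by at most $1-1/C'_r$, as long as the gap
is positive. The weight of $M$ never decreases. At the end the gap is at most
$(\eps/2)\OPT$. Since $1/k\le\eps/2$, the theorem follows.
\end{proof}

\subsection{Bipartite Vertex Cover}

\begin{theorem}\label{thm:bip}
For every fixed $\eps\in(0,1)$, a $(1+\eps)$-approximate minimum vertex cover
of a bipartite graph can be computed in logspace.
\end{theorem}

\begin{proof}
Let $\nu$ be the maximum matching size, which is a lower bound on the size of
any cover. Set $k=\lceil2/\eps\rceil$ and $\delta=\eps/(8k+4)$. Use
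Theorem~\ref{thm:matching} to compute a matching $M$ with
$|M|\ge(1-\delta)\nu$.

There are at most $\delta\nu$ vertex-disjoint $M$-augmenting paths. So
Theorem~\ref{thm:cover} finds a set of at most $(2k+1)\delta\nu$ vertices that
meets every augmenting path with at most $2k$ vertices. Let $Y$ be this set
together with the mates of its members. Then $|Y|\le\eps\nu/2$.

Delete $Y$. Let $L$ and $R$ be the two sides of the remaining graph, and let
$M'$ be the remaining matching. It has no augmenting path with at most $2k$
vertices. Let $L_0$ be the set of unmatched vertices of $L$. For
$1\le\ell\le k$, let $R_\ell$ be the set of neighbors of $L_{\ell-1}$ outside
$R_1\cup\dots\cup R_{\ell-1}$. All these vertices are matched, since there is
no short augmenting path. Let $L_\ell$ be the set of their mates. These
constantly many layers are computable in logspace.

Choose $\ell$ with $|R_\ell|\le|M'|/k$. The set
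\[
 (R_1\cup\dots\cup R_\ell)\ \cup\ \big(L\setminus(L_0\cup\dots\cup L_{\ell-1})\big)
\]
covers the remaining graph and has size $|M'|+|R_\ell|\le(1+\eps/2)\nu$. Adding
$Y$ gives the required cover.
\end{proof}

\begin{remark}
The space bound in Theorem~\ref{thm:matching} cannot be improved to
$O(\log(n/\eps))$ with an absolute constant unless $\mathsf L=\mathsf{NL}$,
because $\eps<1/n$ gives an exact maximum matching. Our methods do not compute
an inclusion-wise maximal matching in logspace, and we leave that question
open.
\end{remark}

\end{document}
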